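# Fully Polynomial and Relative-Error Approximation for the Bayesian Thresholding Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Bayesian thresholding bandit problem (BTBP), a learner spends $Q$ adaptive queries on $n$ Bernoulli arms and then guesses which means exceed $1/2$. Peng, Qin, Wei and Zhou obtained expected accuracy $\mathrm{OPT}(Q)-\epsilon$ in time $\exp(O(\epsilon^{-2}\ln^4\epsilon^{-1}))+O(Q)$, assuming $Q\ge n$ and $Q=\Omega(\epsilon^{-4}\ln^3\epsilon^{-1})$. We obtain the same accuracy in time $\tilde O(\epsilon^{-2})+O(n+Q)$, assuming only that $n+\sqrt Q\ge C/\epsilon$ for a constant $C$. Under their assumptions, our runtime is $O(Q)$ with a constant independent of $\epsilon$. We also give a scheme that, for every $n$ and $Q$, is within a *factor* $1+\epsilon$ of the optimal expected number of mistakes and runs in time $\exp(O(\epsilon^{-2}\ln^2\epsilon^{-1}))+O(n+Q)$. The main tools are a half-mistake guarantee for an index policy under a hard budget, the exact order of the optimal error, and a multiplicative smoothness property of that error.

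## 1 Introduction

Multi-armed bandits model the sequential allocation of a limited number of experiments. In the thresholding bandit problem, the experiments serve to decide on which side of a threshold each arm's mean lies. Locatelli et al. [2016] studied the probability of classifying all arms correctly. Tao et al. [2019] and Ouhamma et al. [2021] studied the expected number of misclassified arms. This second objective suits crowdsourcing, where an arm is a labeling task and a query is one worker's vote.

Chen et al. [2015] placed a prior on the means, which gives the Bayesian thresholding bandit problem (BTBP). The optimal expected accuracy $\mathrm{OPT}(Q)$ is then the value of a dynamic program of exponential size. The best approximation guarantee we know of is the scheme of Peng et al. [2020]. For $Q\ge n$ and $Q=\Omega(\epsilon^{-4}\ln^3\epsilon^{-1})$, it attains accuracy $\mathrm{OPT}(Q)-\epsilon$ in time $\exp(O(\epsilon^{-2}\ln^4\epsilon^{-1}))+O(Q)$. Its authors left open how far the dependence on $\epsilon$ can be reduced.

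We improve both the runtime and the guarantee.

- **Runtime (Theorem 1).** Accuracy $\mathrm{OPT}(Q)-\epsilon$ is attainable in time $\tilde O(\epsilon^{-2})+O(n+Q)$ whenever $n+\sqrt Q\ge C/\epsilon$. On all instances covered by the earlier theorem, the total time is $O(Q)$. For the remaining small instances our bound is not polynomial. There we obtain $\exp(\tilde O(\epsilon^{-3/4}))$.
- **Guarantee (Theorem 8).** We show that the optimal error rate is $\Theta(n/(n+Q)+1/\sqrt Q)$, so an additive $\epsilon$ says little once the budget is large. We therefore approximate the error rate itself within a factor $1+\epsilon$. This needs no condition on $n$ or $Q$, and its runtime bound is still smaller than the earlier one.

The first result comes from pricing queries and serving arms in decreasing order of the price they can justify. When the budget runs out, only one arm is interrupted, and this costs at most half a mistake. The problem thus reduces to single-arm stopping problems, which we shorten, batch, and solve by fast convolution. The resulting loss of $O(1)$ mistakes matters in relative terms only when the optimum makes $O(1/\epsilon)$ mistakes. In that case we show that only $\tilde O(\epsilon^{-2})$ arms need to be planned jointly, which gives the second result.

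**Related Works on Bayesian Bandits and Index Policies.** Our index is of the type introduced by Gittins [1979]. Its analysis adapts the prevailing-charge argument of Weber [1992], which Dumitriu et al. [2003] used without discounting. Xie and Frazier [2013] solved Bayesian thresholding exactly when the hard budget is replaced by sampling costs or a geometric horizon. Hu and Frazier [2016] proposed a critical-price index policy for budgeted crowd labeling, and compared it numerically with a Lagrangian bound. For restless bandits with a fixed number of periods and per-period budgets, the total optimality gap is $O(\sqrt n)$ [Brown and Smith, 2020], and $O(1)$ under a non-degeneracy condition [Zhang and Frazier, 2021]. We have a single total budget, and our bounds are uniform in $Q$. Constant-factor approximations are known for the different goal of selecting one good arm [Guha and Munagala, 2007, Guha, 2026]. From Peng et al. [2020] we borrow geometric query buffers and the simulation of skipped queries from the posterior.

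**Organisation.** Section 2 defines the problem and collects standard bounds. Section 3 proves the runtime improvement, and Section 4 proves the relative-error guarantee. Section 5 lists open questions.

## 2 Bayesian Thresholding Bandit Problem

Arm $i\in[n]$ has a mean $\theta_i\sim\mathrm{Beta}(\alpha_i,\beta_i)$, drawn independently of the other means. A query to arm $i$ returns a fresh $\mathrm{Bernoulli}(\theta_i)$ sample. A policy makes at most $Q\ge1$ adaptive queries and then guesses, for each $i$, whether $\theta_i>1/2$. We allow randomization and early stopping, neither of which changes the optimum.

The priors may differ between arms. They come from a fixed finite family, on which our constants may depend. This includes the uniform prior, the case for which Peng et al. [2020] give their proofs. Write $\Delta=|\theta-1/2|$. Every Beta prior has $\Pr[\Delta\le x]=O(x)$ and density $\Omega(1)$ on $[1/4,3/4]$.

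Runtimes count unit-cost operations on real numbers. They cover both computing a policy and executing it.

### 2.1 The Exact Dynamic Program

The *record* $(a,b)$ of an arm counts its observed ones and zeros, and its *length* is $a+b$. The posterior is $\mathrm{Beta}(a+\alpha,b+\beta)$. With $I(u,v)=\Pr[\mathrm{Beta}(u,v)<1/2]$, the best guess is wrong with probability
$$\mathrm{err}(a,b)=\min\{I(a+\alpha,b+\beta),\,1-I(a+\alpha,b+\beta)\}.$$
This is a minimum of two martingales, so further queries do not increase it in expectation. Backward induction over vectors of records finds an optimal policy in time $(Q+1)^{O(n)}$.

Let $M(a,b)=\mathbb E[\theta^a(1-\theta)^b]$. From record $(a,b)$, a batch of $s$ queries contains $y$ ones with probability
$$\binom sy\frac{M(a+y,\,b+s-y)}{M(a,b)}.\tag{1}$$
We also have the standard recurrences
$$I(u+1,v)=I(u,v)-\frac{2^{-u-v}}{u\,\mathrm B(u,v)},\qquad I(u,v+1)=I(u,v)+\frac{2^{-u-v}}{v\,\mathrm B(u,v)}.$$
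For records of length at most $T$, we can tabulate rising factorials, powers of two, and the values of $I$ along $|a-b|\le1$ in time $O(T)$. After that, each probability (1) costs $O(1)$. The values $\mathrm{err}(a,t-a)$ for all $|a-t/2|\le w$ together cost $O(w+1)$.

### 2.2 Notations and Standard Bounds

Let $R(f)$ be the expected number of wrong guesses of a policy $f$, and let $R^*(Q)$ be its minimum under budget $Q$. Thus $\mathsf{val}(f)=1-R(f)/n$ and $\mathrm{OPT}(Q)=1-R^*(Q)/n$. We write
$$q=1+Q/n,\qquad \rho=1/q+1/\sqrt Q,\qquad \tilde O(X)=O\big(X\ln^{O(1)}(2+X)\big).$$

For a sum $S$ of independent variables in $[0,y]$, the Chernoff bound gives
$$\Pr[S\ge x]\le e^{-x/y}\qquad\text{whenever }x\ge e^2\,\mathbb ES.\tag{2}$$

Let $\hat\theta_t$ be the mean of an arm's first $t$ samples. For $t,z\ge1$,
$$\Pr\big[|\hat\theta_t-\tfrac12|\le z/\sqrt t\,\big]=O(z/\sqrt t),\tag{3}$$
$$\Pr\big[|\hat\theta_t-\tfrac12|> z/\sqrt t,\ \hat\theta_t\text{ on the wrong side of }\tfrac12\big]=O(e^{-2z^2}/\sqrt t).\tag{4}$$
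Indeed, the event in (3) forces $\Delta\le 2z/\sqrt t$ or $|\hat\theta_t-\theta|\ge\Delta/2$. The event in (4) forces $|\hat\theta_t-\theta|\ge\Delta+z/\sqrt t$. Both bounds then follow from Hoeffding's inequality and $\mathbb E e^{-t\Delta^2/2}=O(1/\sqrt t)$.

Finally, $\mathrm{Beta}(u,v)$ is sub-Gaussian with variance proxy $1/(4(u+v+1))$ [Marchal and Arbel, 2017]. So guessing the side of the posterior mean errs with probability at most
$$\exp\Big(-\frac{(a+\alpha-b-\beta)^2}{2(a+b+\alpha+\beta)}\Big).$$
For $\delta\le1/2$, call a record *$\delta$-confident* if this bound is at most $\delta$. The other records of length $t$ form an interval on which $|a-t/2|=O(\sqrt{(t+1)\ln\delta^{-1}})$.

## 3 The Fully Polynomial Scheme for Thresholding Bandit

Our main result is the following.

**Theorem 1** *There is a constant $C$ such that, for all $n,Q\ge1$ and $\epsilon\in(0,1/2]$, one can compute and execute a policy $F$ with budget $Q$ and $\mathsf{val}(F)\ge\mathrm{OPT}(Q)-\epsilon$ in time*

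*(a) $\tilde O(\epsilon^{-2})+O(n+Q)$, if $n+\sqrt Q\ge C/\epsilon$;*

*(b) $\exp(O(\epsilon^{-3/4}\ln^{3/2}\epsilon^{-1}))$, otherwise.*

*In particular, the time is $O(Q)$ if $Q\ge n$ and $Q=\Omega(\epsilon^{-4}\ln^3\epsilon^{-1})$.*

The proof has four ingredients. Section 3.1 uses *screening* to show that $R^*(Q)=\Theta(n\rho)$. Section 3.2 analyzes *price sweeps*, which decouple the arms. Section 3.3 shows that about $q^2\ln(2n)$ queries to any one arm suffice. Section 3.4 computes a sweep quickly by *buffering* queries. We combine them in Section 3.5.

### 3.1 Screening Policy

We begin with a successive elimination procedure in the style of Even-Dar et al. [2006].

**Definition 1** *Fix an integer $\ell\ge0$, a number $h\ge1$ and a budget $B\le\infty$. Put $z_j=\sqrt{h+\ell-j}$. The* $(\ell,h,B)$-screening *runs in stages $j=0,\dots,\ell$.*

1. *Stage $j$ brings every unsettled arm to $4^j$ samples. If the total number of queries would exceed $B$, the screening aborts instead.*
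2. *An unsettled arm with $|\hat\theta_{4^j}-1/2|>z_j2^{-j}$ becomes* settled*, and is labeled by the side of its empirical mean.*

*An arm* survives *if stage $\ell$ is completed and leaves it unsettled. It is* spoiled *if it is settled wrongly, or is unsettled at an abort.*

With $B=\infty$ the arms evolve independently. A run with finite $B$ is a prefix of this unlimited run.

**Lemma 2** *There is a constant $C_0\ge4$ such that the following holds whenever $B\ge C_0(n2^\ell\sqrt h+h4^\ell)$. Each arm survives with probability $O(2^{-\ell}\sqrt h)$, is spoiled with probability $O(2^{-\ell}e^{-h})$, and receives $O(2^\ell\sqrt h)$ queries in expectation.*

*Proof.* Consider the unlimited run. By (3), an arm is unsettled after stage $j$ with probability $O(z_j2^{-j})$. This gives the survival bound. It also bounds the expected number of queries by
$$1+\sum_{j<\ell}4^{j+1}O(z_j2^{-j})=O(2^\ell\sqrt h).$$
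By (4), the arm is settled wrongly with probability $\sum_{j\le\ell} O(2^{-j}e^{-2(h+\ell-j)})=O(2^{-\ell}e^{-2h})$.

Stage $0$ never aborts. Suppose stage $j+1$ aborts while arm $i$ is unsettled. Then, in the unlimited run, arm $i$ is unsettled after stage $j$, and the other arms use more than $B-4^\ell\ge B/2$ queries through stage $j+1$. These two events are independent. For large $C_0$, (2) with $y=4^{j+1}$ bounds the probability of the second by $\exp(-2h4^{\ell-j-1})$. Summing over $r=\ell-j$ gives
$$O\Big(2^{-\ell}\sum_{r\ge1}2^r\sqrt{h+r}\,e^{-2h4^{r-1}}\Big)=O(2^{-\ell}e^{-h}).\qquad\square$$

Part (i) of the next lemma is classical in sequential testing (see Lai [1988]). We prove it in the form we need.

**Lemma 3** *There are constants $0<c_1\le c_2$, with $c_1\le 1$, for which the following hold.*

*(i) Let $\lambda\in(0,1]$. Every single-arm test using a bounded number $\tau$ of queries has $\Pr[\text{wrong}]+\lambda\mathbb E\tau\ge c_1\sqrt\lambda$. Some test with $\tau\le1/\lambda$ has $\Pr[\text{wrong}]+\lambda\mathbb E\tau\le c_2\sqrt\lambda$.*

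*(ii) $R^*(Q)=\Theta(n\rho)$. The upper bound is attained in time $O(n+Q)$ by a policy that queries each arm at most $\min\{q^2,Q\}$ times.*

*Proof.* For the upper bound in (i), use the $(\ell,1,\infty)$-screening with the largest $\ell$ such that $4^\ell\le1/\lambda$.

For the upper bound in (ii), use the $(\ell,1,Q)$-screening with the largest $\ell$ such that $C_0(n2^\ell+4^\ell)\le Q$. Maximality gives $2^{-\ell}=O(\rho)$, so Lemma 2 gives $O(n\rho)$ mistakes. If there is no such $\ell$, then $\rho=\Omega(1)$ and no queries are needed.

For the lower bounds, fix $\Delta\le\sqrt\lambda/4$. Let $p_\pm$ be the error probabilities of a test at the means $1/2\pm\Delta$. The relative entropy between the two Bernoulli laws is at most $16\Delta^2\le\lambda$. The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12e^{-\mathrm{KL}(P\|P')}$ [Bretagnolle and Huber, 1979]. Together with the chain rule, it gives
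$$p_++p_-\ge\tfrac12\exp(-\lambda\mathbb E_+\tau),\tag{5}$$
where $\mathbb E_+$ refers to the mean $1/2+\Delta$. Hence $p_++p_-+\lambda\mathbb E_+\tau\ge1/2$. Integrating over $\Delta\le\sqrt\lambda/4$ proves (i).

A policy for $n$ arms induces a randomized test for each arm, with the other arms acting as internal randomness. So $R^*(Q)\ge c_1n\sqrt\lambda-\lambda Q$. The choice $\sqrt\lambda=c_1/(2q)$ gives $R^*(Q)=\Omega(n/q)$. With $\lambda=1/Q$, inequality (5) gives $p_++p_-\ge1/(2e)$. Integrating over $\Delta$ gives $R^*(Q)=\Omega(n/\sqrt Q)$. □

### 3.2 Price Sweep Policy

We use the argument of this subsection twice, so we state it abstractly. A *Markov arm* is a finite acyclic Markov chain with a start state. Each state $x$ has a loss $g(x)\in[0,1/2]$. A non-terminal state $x$ can be advanced to a random successor $x'$ at an integer cost $c(x)\ge1$, and $\mathbb E[g(x')\mid x]\le g(x)$.

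A policy advances $n$ independent Markov arms at total cost at most $B$. Its *loss* is the expected sum of $g$ over the final states. It may use side observations, provided that, given everything it has seen, the next state of each non-terminal arm follows its transition law.

For a price $\lambda\ge0$, put $V_\lambda(x)=g(x)$ at terminal states, and otherwise
$$V_\lambda(x)=\min\big\{g(x),\ \lambda c(x)+\mathbb E[V_\lambda(x')\mid x]\big\}.\tag{6}$$
The second term is continuous and strictly increasing in $\lambda$. It is at most $g(x)$ at $\lambda=0$ and at least $g(x)$ at $\lambda=1/2$. The *index* $G(x)\in[0,1/2]$ is the price at which the two terms agree. Terminal states have index $0$. Thus $V_\lambda(x)<g(x)$ exactly when $\lambda<G(x)$.

**Definition 2** *Given prices $\infty=\lambda_0>\lambda_1>\dots>\lambda_K\ge0$, the* sweep *runs in phases $k=1,\dots,K$. Phase $k$ takes the arms one at a time and advances each until its index is at most $\lambda_k$. The sweep halts after phase $K$, or at the first move it cannot afford. It is* $\eta$-fine *if any two indices in the same interval $(\lambda_k,\lambda_{k-1}]$ differ by a factor of at most $1+\eta$.*

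For the analysis, draw the whole trajectory $x_0,x_1,\dots$ of every arm in advance. Let $m_j=\min_{l\le j}G(x_l)$, which is Weber's prevailing charge. Attach to the move out of $x_j$ a set of $c(x_j)$ *tokens*, each of value $m_j$. A policy collects the tokens of the moves it makes.

Let $g_0$ be the total loss of the start states. Pad the tokens with zeros, and define
$$\Lambda(B)=g_0-\mathbb E[\text{total value of the $B$ most valuable tokens}].$$
Interpolate linearly between integers. Then $\Lambda$ is convex and nonincreasing.

**Lemma 4** *We have $\Lambda\ge0$, and every policy with budget $B$ has loss at least $\Lambda(B)$. For an integer $B\ge1$, an $\eta$-fine sweep has loss at most*
$$\Lambda(B)+\tfrac12+2\eta\,\Lambda(B/2)+\lambda_K\,\mathbb E(B-S)^+,$$
*where $S$ is the number of tokens of value greater than $\lambda_K$.*

*Proof.* We first check that $V_{m_j}(x_{j+1})=V_{m_{j+1}}(x_{j+1})$. This is trivial if $m_{j+1}=m_j$. Otherwise $G(x_{j+1})=m_{j+1}<m_j$, and both sides equal $g(x_{j+1})$. Since $m_j\le G(x_j)$, every non-terminal $x_j$ therefore satisfies
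$$V_{m_j}(x_j)=m_jc(x_j)+\mathbb E\big[V_{m_{j+1}}(x_{j+1})\mid x_0,\dots,x_j\big].$$
So, under any policy, the collected value plus the sum of the arms' current values $V_m(x)$ is a martingale. It starts at $g_0$. Call $\sigma=g(x)-V_m(x)\ge0$ the *slack* of an arm. Optional stopping gives
$$\text{loss}=g_0-\mathbb E[\text{collected value}]+\mathbb E\sum_i\sigma_i.\tag{7}$$
This proves the lower bound. If all arms are advanced to the end, the martingale shows that the expected value of all tokens is at most $g_0$. Hence $\Lambda\ge0$.

Now consider the sweep. An arm has zero slack whenever its index equals its prevailing charge. This holds for an unmoved arm. It also holds for an arm that the sweep has advanced and then left, because its index is then below all its earlier indices. So only an interrupted arm can have positive slack. Moreover, after phase $k$ the collected tokens are exactly those of value greater than $\lambda_k$.

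If the sweep completes phase $K$, all slacks vanish. The collected value then falls short of the best $B$ tokens by at most $\lambda_K(B-S)^+$.

Suppose instead that it halts in phase $k$, at a state $x$ with prevailing charge $m$. Credit it with the tokens of the unaffordable move. The slack and this credit together equal
$$g(x)-V_m(x)+mc(x)=g(x)-\mathbb E[V_m(x')\mid x]\le\tfrac12 .$$
The sweep now holds more than $B$ tokens. They include all tokens above $\lambda_{k-1}$, of which there are $N\le B$, and the rest lie in $(\lambda_k,\lambda_{k-1}]$. The best $B$ tokens consist of the same $N$ tokens and $B-N$ tokens from that interval. Let $u_B$ be the $B$-th largest token value. If $N<B$, then $u_B$ lies in the interval, so any two token values there differ by at most $\eta u_B$. The shortfall is therefore at most $\eta Bu_B$.

On $[B/2,B]$ the function $\Lambda$ decreases at rate at least $\mathbb Eu_B$. Since $\Lambda\ge0$, we get $B\,\mathbb Eu_B\le2\Lambda(B/2)$. Substituting into (7) completes the proof. □

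The BTBP is itself a problem on Markov arms. In its *unit chain*, the states are the records up to some length at least $Q$, all costs are $1$, and $g=\mathrm{err}$. Using all distinct indices as prices gives a $0$-fine sweep with $\lambda_K=0$. This yields the following corollary, which uses no property of the priors.

**Corollary 5** *For arbitrary independent priors, this sweep makes at most $R^*(Q)+1/2$ mistakes in expectation. Its accuracy is thus at least $\mathrm{OPT}(Q)-1/(2n)$.*

### 3.3 Bounded Query Policy

To make the sweep fast, we first bound the number of queries that any one arm needs.

**Lemma 6** *There is an explicit integer $T$, with $\min\{q^2,Q\}\le T\le Q$ and $T=O(q^2\ln(2n))$, such that some policy with budget $Q$ queries each arm at most $T$ times and makes at most $R^*(Q)+2$ mistakes in expectation.*

*Proof.* Let $\kappa=(2c_2/c_1)^2$ and $\lambda=c_3/q^2$, where $c_3\le1/\kappa$ is a small constant. Use the unit chain of length $\max\{Q,\lceil1/\lambda\rceil\}$. Let $\tau_i$ be the first time that the index of arm $i$ is at most $\lambda$. This stopping time attains $V_\lambda$, and $S=\sum_i\tau_i$ counts the tokens above $\lambda$.

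Using the same stopping time at price $\kappa\lambda$, Lemma 3(i) gives
$$2c_2\sqrt\lambda\le V_{\kappa\lambda}(x_0)\le V_\lambda(x_0)+\kappa\lambda\,\mathbb E\tau_i\le c_2\sqrt\lambda+\kappa\lambda\,\mathbb E\tau_i .$$
So $\mathbb E\tau_i\ge c_2/(\kappa\sqrt\lambda)\ge2q$ if $c_3$ is small enough. Hence $\mu:=\mathbb ES\ge2Q$.

Since $V_\lambda\le1/2$ everywhere, the expected time remaining until $\tau_i$ is at most $1/(2\lambda)$ from every state. This has two consequences, the second by repeated use of Markov's inequality:
$$\mathbb E\tau_i^2\le2\,\mathbb E\sum_{0\le t<\tau_i}(\tau_i-t)\le\frac{\mathbb E\tau_i}{\lambda},\qquad \Pr\big[\tau_i>r\lceil1/\lambda\rceil\big]\le2^{-r}\quad(r=1,2,\dots).$$
The first gives $\operatorname{Var}S\le\mu/\lambda$. Also,
$$(Q-S)^+\le(\mu/2-S)^+\le\frac{(S-\mu)^2}{2\mu},$$
so $\lambda\,\mathbb E(Q-S)^+\le1/2$.

Take the $0$-fine sweep whose prices are all indices above $\lambda$, followed by $\lambda$. By Lemma 4 it makes at most $R^*(Q)+1$ mistakes. It queries arm $i$ at most $\tau_i$ times. Set $r=\lceil2\log_2(2n)\rceil$ and $T=\min\{Q,r\lceil1/\lambda\rceil\}$, and stop the sweep if an arm is about to exceed $T$ queries. This happens with probability at most $1/(4n)$, so it adds at most $1/4$ mistakes. □

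### 3.4 Buffered Sweep Policy

We now run the sweep on geometric batches, with a geometric grid of prices.

**Lemma 7** *For $\eta\in(0,1]$, one can compute and execute a policy $F$ with budget $Q$ and*
$$R(F)\le R^*(Q)+4+O(\eta n\rho)$$
*in time $\tilde O(\eta^{-2}/\rho)+O(n+Q)$. This time is also at most $O(n+Q+\eta^{-O(1)})$.*

*Proof.* Take $T$ from Lemma 6. Put $t_0=0$ and $t_{j+1}=\min\{T,\,t_j+1+\lfloor\eta t_j\rfloor\}$, stopping at $T$. There are $O(\eta^{-1}\ln(2T))$ levels, and $t_j<s\le t_{j+1}$ implies $t_{j+1}\le(1+\eta)s$ for integers $s$.

The *buffered chain* has as its states the records whose length is some $t_j$. A move makes the next $t_{j+1}-t_j$ queries and costs that amount. Records of length $T$ are terminal, and so are $\frac1{2n}$-confident records. Set $g=0$ on confident records and $g=\mathrm{err}$ elsewhere. This defines a Markov arm, and $\Lambda$ below refers to these arms.

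*Comparison with unbuffered policies.* We claim that every BTBP policy $f$ with budget $B$ and at most $T$ queries per arm satisfies
$$\Lambda((1+\eta)B)\le R(f).\tag{8}$$
Simulate $f$, serving its queries from buffers. Advance an arm when $f$ asks for a sample and the arm's buffer is empty. Once an arm is terminal, reveal its further samples for free. These side observations do not affect any non-terminal arm. The total cost is at most $(1+\eta)B$. At the end, a confident arm has loss $0$. The loss of any other arm is its Bayes error given everything observed, which is at most the conditional error probability of $f$ on that arm. Lemma 4 now gives (8).

Applying (8) to Lemma 6 gives $\Lambda((1+\eta)Q)\le R^*(Q)+2$. Applying it to the policy of Lemma 3(ii) with budget $\lfloor Q/4\rfloor$ gives $\Lambda(Q/2)=O(n\rho)$. (For $Q<4$ this bound is trivial.) Convexity gives
$$\Lambda(Q)-\Lambda((1+\eta)Q)\le2\eta\,\Lambda(Q/2).$$

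*The policy.* Let $F$ be the sweep with prices $\lambda_k=(1+\eta)^{-k}$, ending at the first $\lambda_K\le1/(2Q)$. It is $\eta$-fine, because no index exceeds $\lambda_1$. By Lemma 4, its loss is at most
$$\Lambda(Q)+1+2\eta\Lambda(Q/2)\le R^*(Q)+3+O(\eta n\rho).$$
The true errors of the confident arms add at most $1/2$.

*Runtime.* Prepare the tables of Section 2.1 in time $O(T)$. For each prior and each price, solve (6) backwards over the levels. Each level has $O(\sqrt{T\ln(2n)})$ non-confident records, and $V_\lambda$ vanishes on all others. By (1), the expectations for one level are obtained by applying a Toeplitz matrix of binomial coefficients to the vector $M\cdot V_\lambda$, and then dividing by $M$. The fast Fourier transform does this in near-linear time. The total is
$$\eta^{-2}\min\{q,\sqrt Q\}\ln^{O(1)}(2+n+Q).\tag{9}$$
Put $X=\eta^{-2}/\rho$, and note that $\min\{q,\sqrt Q\}\le2/\rho$. If $n+Q\le X^2$, then (9) is $\tilde O(X)$. Otherwise it is $O(n+Q)$. The second time bound follows from $X\le\eta^{-2}\sqrt Q$.

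The same computation finds, for each non-terminal state, the first $k$ with $G(x)>\lambda_k$, if there is one. Keeping the waiting arms in buckets by this value executes the sweep in time $O(K+n+Q)$. □

### 3.5 The Fully Polynomial Scheme

*Proof of Theorem 1.* (a) Let $c_4$ be a small constant. If $\rho\le c_4\epsilon$, the policy of Lemma 3(ii) has accuracy at least $1-\epsilon$ and takes time $O(n+Q)$.

Suppose that $\rho>c_4\epsilon$. Then $n\ge8/\epsilon$. Otherwise we would have $\sqrt Q\ge(C-8)/\epsilon$, and so
$$\rho\le\frac nQ+\frac1{\sqrt Q}\le\frac{8\epsilon}{(C-8)^2}+\frac{\epsilon}{C-8}\le c_4\epsilon$$
for large $C$. Apply Lemma 7 with $\eta=c_4\epsilon/\rho<1$. The loss in accuracy is at most $4/n+O(c_4\epsilon)\le\epsilon$. The time bound follows from $\eta^{-2}/\rho=\rho/(c_4\epsilon)^2=O(\epsilon^{-2})$.

(b) Here $n=O(1/\epsilon)$ and $Q=O(\epsilon^{-2})$. We impose two restrictions on an optimal policy.

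First, it never queries an $(\epsilon/2)$-confident arm. When it first wants to, we fix the guess for that arm, draw a substitute mean from the posterior, and use it to simulate all later samples of the arm. The transcript keeps its distribution, jointly with the means of the arms that are never simulated. The accuracy therefore drops by at most $\epsilon/2$.

Second, with $t=\lceil\epsilon^{-1/2}\rceil$, at most $k$ arms receive more than $t$ queries. An arm can receive more only if its first $t$ samples form a non-confident record. These events are independent, and by (3) each has probability $O(\sqrt{\ln(1/\epsilon)/t})$. By (2), for a suitable $k=\Theta(\epsilon^{-3/4}\ln^{1/2}\epsilon^{-1})$, more than $k$ of them occur with probability at most $e^{-k}\le\epsilon/2$. So stopping before a violation costs at most $\epsilon/2$.

Under these restrictions, only $O(t^{3/2}\ln^{1/2}\epsilon^{-1})=O(k)$ records of length at most $t$ are reachable. Arms with the same prior are interchangeable. A state therefore consists of one histogram of short records for each prior, and a list of at most $k$ longer records with their priors. There are $(n+Q)^{O(k)}$ states, and backward induction finds the best restricted policy in the stated time.

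Finally, if $Q=\Omega(\epsilon^{-4}\ln^3\epsilon^{-1})$, then case (b) occurs only for $\epsilon=\Omega(1)$, and $\tilde O(\epsilon^{-2})=O(Q)$. □

## 4 The Relative-Error Scheme

In this section we assume that all prior parameters are at least $1$, as they are for the uniform prior.

**Theorem 8** *For all $n,Q\ge1$ and $\epsilon\in(0,1/2]$, one can compute and execute a policy $F$ with budget $Q$ and*
$$1-\mathsf{val}(F)\le(1+\epsilon)\big(1-\mathrm{OPT}(Q)\big)$$
*in time $\exp(O(\epsilon^{-2}\ln^2\epsilon^{-1}))+O(n+Q)$.*

Lemma 7 already covers the case $n\rho\ge1/\epsilon$. In the other case we spend a small part of the budget on screening, and plan jointly for the survivors. Section 4.1 shows that this part of the budget can be spared. Section 4.2 solves the problem on the survivors, and Section 4.3 combines the two.

### 4.1 Multiplicative Smoothness of the Error Curve

Peng et al. [2020] save queries by abandoning a random fraction of the arms. That gives an additive loss, which is too large here. We instead replace some queries by fair coins, and correct the resulting change in the prior.

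**Lemma 9** *If $\gamma\in(0,1/2]$ and $\gamma Q\ge8$, then*
$$R^*\big(\lfloor(1-\gamma/4)Q\rfloor\big)\le R^*(Q)+O\Big(\frac{\gamma n^2}Q+\frac nQ+n\sqrt{\frac\gamma Q}\Big)+ne^{-\gamma Q/8}.$$

*Proof.* Answering a query by a fair coin with probability $\gamma$ changes the mean $\theta$ to $\phi(\theta)=(1-\gamma)\theta+\gamma/2$, which lies on the same side of $1/2$. Let $p_i$ and $\tilde p_i$ be the densities of $\theta_i$ and $\phi(\theta_i)$. We have $\phi(\theta)\ge(1-\gamma)\theta$ and $1-\phi(\theta)\ge(1-\gamma)(1-\theta)$. Since $\alpha_i,\beta_i\ge1$,
$$p_i(\phi(\theta))\ge(1-\gamma)^{\alpha_i+\beta_i-2}p_i(\theta)=\kappa_i\,\tilde p_i(\phi(\theta)),\qquad\kappa_i:=(1-\gamma)^{\alpha_i+\beta_i-1}=1-O(\gamma).$$
Hence $p_i=\kappa_i\tilde p_i+(1-\kappa_i)r_i$ for some density $r_i$.

Keep each arm $i$ independently with probability $\kappa_i$, and dilute its samples with coins as above. Otherwise set the arm aside, and substitute a simulated arm whose mean is drawn from $r_i$. The resulting instance has exactly the original priors. Run an optimal policy with budget $Q$ on it, and copy its guesses for the kept arms. These guesses contain at most $R^*(Q)$ mistakes in expectation.

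The number of real queries is dominated by $\mathrm{Bin}(Q,1-\gamma)$. Stop if it would exceed $(1-\gamma/2)Q$. By the Chernoff bound, this has probability at most $e^{-\gamma Q/8}$.

Treat the $D$ arms set aside by Lemma 3(ii), with budget $\lfloor\gamma Q/4\rfloor$. This gives $O(D^2/(\gamma Q)+D/\sqrt{\gamma Q})$ mistakes. The lemma follows from $\mathbb ED=O(\gamma n)$ and $\mathbb ED^2=O(\gamma^2n^2+\gamma n)$. □

### 4.2 Rounded Policy for a Few Arms

When every arm already has many samples, its record can be rounded with little change to its posterior. This makes the state space independent of $Q$.

**Lemma 10** *Let $\epsilon$ be sufficiently small, $1\le k\le\epsilon^{-3}$, $\epsilon^5Q\le N_0\le Q$ and $Q'\le Q$. Suppose that each of $k$ arms has a record $(a,N_0-a)$ with $|a/N_0-1/2|\le d:=\epsilon^{-6}/\sqrt{N_0}$. Let $W$ be the least expected number of mistakes on these arms with $Q'$ further queries. In time $\epsilon^{-O(k)}+O(Q)$, one can compute and execute a policy with at most $Q'+k\epsilon^5Q$ further queries and at most $W+O(\epsilon^4)$ expected mistakes.*

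*Proof.* If $N_0<\epsilon^{-24}$, then $Q\le\epsilon^{-29}$ and the exact dynamic program is fast enough. So assume $N_0\ge\epsilon^{-24}$.

Use $J=\lfloor Q'/s\rfloor+k\le3\epsilon^{-5}$ batches of size $s=\lfloor\epsilon^5Q\rfloor$. They respect the query bound. By buffering, they can simulate any policy with budget $Q'$. Let $U_j(x)$ be the least expected number of mistakes from the record vector $x$ with $j$ batches left. At the initial vector we thus have $U_J\le W$.

*Rounding.* After $r\le J$ batches, an arm's record has length $N_r=N_0+rs\le3Q$. Let *window $r$* consist of the records of this length with $|a/N_r-1/2|\le(r+1)d$. Note that $(J+1)d\le1/4$. For $r\ge1$, mark every $w$-th record of window $r$, starting from the first, where $w=\lceil\epsilon^{12}\sqrt{N_0}\rceil$. A window has at most $\epsilon^{-O(1)}\sqrt{N_0}$ records, and so at most $\epsilon^{-O(1)}$ marks.

After each batch, replace the new record by the nearest marked record if it lies in its window. Otherwise replace it by one fixed marked record of that window. We claim that, starting from any record in window $r$, this changes the posterior by at most $\xi=O(\epsilon^{12})$ in expected total variation distance.

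- The change in the posterior mean during a batch has second moment at most the posterior variance, which is $O(1/N_0)$. Posterior and empirical means differ by $O(1/N_0)$. To leave window $r+1$, the empirical mean must move by more than $d$. This has probability $O(1/(N_0d^2))=O(\epsilon^{12})$.
- For $\theta\sim\mathrm{Beta}(u,v)$, the distance from $\mathrm{Beta}(u,v)$ to $\mathrm{Beta}(u+1,v)$ is $\frac12\mathbb E|\theta/\mathbb E\theta-1|\le1/(2\sqrt u)$. The symmetric bound holds for $v$. Inside a window both counts are at least $N_0/4$. So moving $a$ by at most $w$ costs $O(w/\sqrt{N_0})=O(\epsilon^{12})$.

*Error.* Let $y$ be the record vector after a batch on arm $i$, and let $\hat y$ be its rounding. Solve
$$\hat U_0=U_0,\qquad\hat U_j(x)=\min_i\mathbb E\big[\hat U_{j-1}(\hat y)\big].$$
Our policy follows the minimizers, always treating the rounded vector as its state. Let $P_j(x)$ be its expected number of mistakes from state $x$ when the true posterior is that of $x$.

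For any fixed policy, changing the law of the means by $\delta$ in total variation changes the expected number of mistakes by at most $k\delta$. Applying this once per batch gives, by induction on $j$,
$$P_j(x)\le\hat U_j(x)+jk\xi,\qquad \hat U_j(x)\le U_j(x)+jk\xi .$$
At the initial vector, $P_J\le W+2Jk\xi=W+O(\epsilon^4)$.

*Runtime.* There are $\epsilon^{-O(k)}$ rounded vectors. For each single-arm state we sum (1) over the next window, and obtain the probability outside it by complement. By Section 2.1, these sums and all needed values of $\mathrm{err}$ take time $O(Q)+\epsilon^{-O(1)}\sqrt Q\le O(Q)+\epsilon^{-O(1)}$. □

### 4.3 The Linear-Time Relative-Error Scheme

*Proof of Theorem 8.* It suffices to obtain a factor $1+O(\epsilon)$ for all sufficiently small $\epsilon$. If $n\rho\ge1/\epsilon$, this follows from Lemma 7 with $\eta=\epsilon$, together with Lemma 3(ii).

Otherwise $n^2/(n+Q)<1/\epsilon$, so $n\le\max\{2/\epsilon,\sqrt{2Q/\epsilon}\}$. If $Q\le\epsilon^{-3}$, then $n=O(\epsilon^{-2})$ and the exact dynamic program meets the time bound. So assume $Q>\epsilon^{-3}$. Then $n^2\le2Q/\epsilon$ and $n\le Q$. Set
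$$\nu=\max\{1,n^2/Q\},\quad\gamma=\epsilon^2\nu,\quad B=\gamma Q/8,\quad Q'=\lfloor(1-\gamma/4)Q\rfloor,\quad h=4\ln\epsilon^{-1}.$$
We have $\epsilon^2\le\gamma\le2\epsilon$ and $\gamma Q\ge Q^{1/3}$. Lemma 3(ii) gives $R^*(Q)=\Theta(n^2/Q+n/\sqrt Q)=\Theta(n\sqrt{\nu/Q})$. Each error term of Lemma 9 is then $O(\epsilon)R^*(Q)$, and so
$$R^*(Q')\le(1+O(\epsilon))R^*(Q).\tag{10}$$

*Parameters of the screening.* Note that $B\ge\epsilon^2n^2/8$ and $B\ge\epsilon^2Q/8$. Let $\ell\ge0$ be the largest integer with $C_0(n2^\ell\sqrt h+h4^\ell)\le B$. If there is none, then $n=O(\epsilon^{-2}\sqrt h)$ and $Q\le\epsilon^{-O(1)}$, so the exact dynamic program again suffices. Otherwise maximality gives
$$2^{-\ell}=O\big(n\sqrt h/B+\sqrt{h/B}\big)=O\big(\epsilon^{-1}\sqrt{h/B}\big).$$
It follows that
$$n2^{-\ell}=O(\epsilon^{-2}\sqrt h),\qquad 2^{-\ell}=O\big(\epsilon^{-2}\sqrt{h/Q}\big).\tag{11}$$
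In particular, $N_0:=4^\ell$ lies in $[\epsilon^5Q,Q]$. By Lemma 2 and (11), we can choose an integer $k=\Theta(h\epsilon^{-2})$ that is at least $e^2$ times the expected number of survivors in the unlimited run.

*The policy.* Run the $(\ell,h,B)$-screening, and keep the labels of the settled arms. If it aborts or leaves more than $k$ survivors, label the other arms arbitrarily. Otherwise apply Lemma 10 to the survivors, if there are any. Their empirical means are within $\sqrt{h/N_0}$ of $1/2$, so the lemma applies.

The number of queries is at most $B+Q'+k\epsilon^5Q\le Q$. The time is
$$\epsilon^{-O(k)}+O(n+Q)=\exp(O(\epsilon^{-2}\ln^2\epsilon^{-1}))+O(n+Q).$$

*The mistakes.* Let $W$ be the benchmark of Lemma 10, with $W=0$ when that lemma is not invoked. We claim that $\mathbb EW\le R^*(Q')$. Consider ignoring the screening and running an optimal policy with budget $Q'$ on fresh samples of all $n$ arms. Given the screening transcript, the means are independent. So we can simulate the non-survivors from their posteriors, which turns this run into a policy for the survivors. Hence $W$ is at most the conditional expected number of mistakes of the run, and the claim follows.

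There are three other sources of mistakes.

1. Spoiled arms contribute $O(n2^{-\ell}e^{-h})$, by Lemma 2.
2. If more than $k$ arms survive, then each survivor is accompanied by at least $k$ others. By independence in the unlimited run and (2), this contributes $O(n2^{-\ell}\sqrt h\,e^{-k})$.
3. Lemma 10 loses $O(\epsilon^4)$, and only when there is a survivor. This contributes $O(\epsilon^4n2^{-\ell}\sqrt h)$.

By the second bound in (11), each contribution is $O(\epsilon^2h\,n/\sqrt Q)=O(\epsilon)R^*(Q)$. Together with (10), this gives $R(F)\le(1+O(\epsilon))R^*(Q)$. □

## 5 Conclusion and Future Work

The exponential term in the approximation scheme of Peng et al. [2020] can be removed on every instance that their theorem covers. More generally, time $\tilde O(\epsilon^{-2})+O(n+Q)$ suffices once $n+\sqrt Q\ge C/\epsilon$. For fixed $\epsilon$, linear time also suffices to approximate the optimal error within a factor $1+\epsilon$, for all $n$ and $Q$.

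Two questions remain open. The first is whether the small instances of Theorem 1(b) can be solved in time polynomial in $1/\epsilon$. The second is whether the relative-error scheme can be made fully polynomial when the optimum makes fewer than about $1/\epsilon$ mistakes. Both appear to need a finer treatment of the last part of the budget, where the sweep loses its half mistake.

## References

J. Bretagnolle and C. Huber. Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137, 1979.

D. B. Brown and J. E. Smith. Index policies and performance bounds for dynamic selection problems. *Management Science*, 66(7), 2020.

X. Chen, Q. Lin, and D. Zhou. Statistical decision making for optimal budget allocation in crowd labeling. *Journal of Machine Learning Research*, 16:1–46, 2015.

I. Dumitriu, P. Tetali, and P. Winkler. On playing golf with two balls. *SIAM Journal on Discrete Mathematics*, 16(4):604–615, 2003.

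E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

J. C. Gittins. Bandit processes and dynamic allocation indices. *Journal of the Royal Statistical Society, Series B*, 41:148–177, 1979.

S. Guha. Budgeted Bayesian bandits for future utilization. arXiv:2610.24156, 2026.

S. Guha and K. Munagala. Approximation algorithms for budgeted learning problems. In *STOC*, 2007.

W. Hu and P. I. Frazier. Bayes-optimal effort allocation in crowdsourcing: Bounds and index policies. In *AISTATS*, 2016. arXiv:1512.09204.

T. L. Lai. Nearly optimal sequential tests of composite hypotheses. *Annals of Statistics*, 16(2):856–886, 1988.

A. Locatelli, M. Gutzeit, and A. Carpentier. An optimal algorithm for the thresholding bandit problem. In *ICML*, 2016.

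O. Marchal and J. Arbel. On the sub-Gaussianity of the Beta and Dirichlet distributions. *Electronic Communications in Probability*, 22(54):1–14, 2017.

R. Ouhamma, R. Degenne, P. Gaillard, and V. Perchet. Online sign identification: Minimization of the number of errors in thresholding bandits. In *NeurIPS*, 2021.

J. Peng, Y. Qin, Y. Wei, and Y. Zhou. A PTAS for the Bayesian thresholding bandit problem. In *AISTATS*, PMLR 108:2455–2464, 2020.

C. Tao, S. Blanco, J. Peng, and Y. Zhou. Thresholding bandit with optimal aggregate regret. In *NeurIPS*, 2019.

R. Weber. On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4):1024–1033, 1992.

J. Xie and P. I. Frazier. Sequential Bayes-optimal policies for multiple comparisons with a known standard. *Operations Research*, 61(5):1174–1189, 2013.

X. Zhang and P. I. Frazier. Restless bandits with many arms: Beating the central limit theorem. arXiv:2107.11911, 2021.
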